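# Transparent Intervention: Keeping Any Learner Safe in Every Episode, Without Bias, at an Optimal Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervention keeps a reinforcement learner safe by handing control to a backup policy. It also changes the data the learner sees, and therefore what it learns. We show that this second effect can be removed entirely. Suppose the backup meets a chance constraint with slack $\Delta$. Our algorithm, TRAIL, gives any learner trajectories with exactly the unshielded distribution, while with probability $1-\beta$ every real episode meets the constraint. If the backup is a safest policy with known advantage function, a learner that uses $n$ episodes and is feasible on average is slowed by a factor $O(\sqrt{\log(1/\Delta)\log(n/\beta)})$, in any MDP and for any horizon. We prove a lower bound of $\Omega(\sqrt{\log(1/\Delta)\log(1/\beta)})$, and show that the factor rises to $\Omega(1/\Delta)$ without information about the advantage. An unknown linear advantage can be learned during the run, at an additive cost that is polylogarithmic in the horizon.

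## 1 Introduction

A designer of safe reinforcement learning (RL) systems faces a choice. Lagrangian methods aim at the optimal constrained policy, but their iterates may violate the constraint during training. Intervention methods protect each training episode, but they alter the problem that the learner solves.

SAILR (Wagener et al., 2021) makes the second trade-off precise. It overrides actions whose safety advantage relative to a backup policy is too large, and trains the learner in a surrogate MDP. Its guarantee carries a bias proportional to the probability that the optimal policy would be overridden, and its authors attribute this loss to intervention in general. Later shields preserve optimality when the safety dynamics are known, the environment is deterministic, or the tolerated risk is zero. They too give the learner a different MDP. Heck et al. (2026) show that, in general, a shield acting on single episodes cannot be safe and also leave every safe policy unchanged.

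We ask for more than the preservation of an optimum: **can a shield protect every episode while the learner sees exactly what it would have seen with no shield?** We call such a shield *transparent*. Under it, every guarantee about the learner's output carries over, whatever its objective, policy class or optimizer. The learner cannot come to rely on the shield, because its data contain no trace of one.

Transparency has a slow solution. If the backup has slack $\Delta$, run the learner with probability $\Delta$ and the backup otherwise. This multiplies the number of episodes by $1/\Delta$, which is prohibitive for rare failures. We show that the advantage function reduces this cost exponentially, and we determine the optimal cost.

1. TRAIL (*Transparent Advantage-based Intervention for Learning*) is transparent and safe for every learner in every MDP. With a safest backup, it uses at most $O(\sqrt{\log(1/\Delta)\log(n/\beta)})$ times as many episodes as an always-safe shield that knows the MDP and passes on real episodes (Theorem 1, Proposition 3).
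2. This factor is optimal, even if every policy of the learner is feasible (Theorem 2).
3. The advantage need not be given. If it is linear in known features, it can be learned at an additive cost, with no structural assumption on the dynamics or the value function (Theorem 3).

## 2 Preliminaries

### 2.1 Notation

We consider an episodic MDP $\mathcal M$ with arbitrary state and action spaces and initial distribution $d_0$. An episode ends in a failure state $s_\triangleright$ or a safe state $s_\circ$, and has finite expected length under every policy. Policies may be randomized and history-dependent. We access a policy only by running it, and we may run it more than once.

Let $\overline V^\pi(s)$ and $\overline Q^\pi(s,a)$ be the probabilities of failure under $\pi$. We write $f(d_0)=\mathbb E_{s\sim d_0}f(s)$ and $g(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}g(s,a)$. A policy is *feasible* if $\overline V^\pi(d_0)\le\delta$. The discounted chance constraint of Wagener et al. (2021) is the case in which each step leads to $s_\circ$ with probability $1-\gamma$. The letters $C$ and $c$ denote positive absolute constants.

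### 2.2 Safe Reinforcement Learning

We are given a Markov backup policy $\mu$ and a critic $\overline Q$ with values in $[0,1]$. Put $\overline V(s)=\overline Q(s,\mu)$, with $\overline V(s_\triangleright)=1$ and $\overline V(s_\circ)=0$, and put $\overline A=\overline Q-\overline V$. We assume

$$\overline Q(s,a)\ge\mathbb E_{s'|s,a}\overline V(s'),\qquad \overline V(d_0)\le\delta-\Delta. \tag{1}$$

The first condition is the admissibility inequality of Wagener et al. (2021), and $\overline Q=\overline Q^\mu$ satisfies it. The second asks for slack at the initial distribution only. We call $\mu$ *safest* if $\overline A^\mu=\overline Q^\mu-\overline V^\mu$ is nonnegative everywhere.

**Objective.** A *learner* adaptively submits policies $\pi_1,\dots,\pi_n$ and receives a trajectory $\xi_k$ for each. A *shield* answers each request after running some real episodes. It chooses the randomized policy $\sigma_m$ of real episode $m$ from the past. Let $T$ be the total number of real episodes.

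**Definition 1.** A shield is *transparent* if $(\pi_1,\xi_1,\dots,\pi_n,\xi_n)$ has the same law as when each $\pi_k$ is run once without a shield. It is *$\beta$-safe* if, with probability at least $1-\beta$, all of $\sigma_1,\dots,\sigma_T$ are feasible.

The second property is the usual episode-wise zero-violation guarantee (Liu et al., 2021; Kitamura et al., 2025). We want both properties with small $\mathbb ET$. Throughout, $0<\beta\le\Delta\le1/2$, and

$$L=\sqrt{\log(1/\Delta)\log(n/\beta)},\qquad \mathcal E=\mathbb E\sum_{k=1}^n\big(\overline V^{\pi_k}(d_0)-\overline V^\mu(d_0)\big).$$

Thus $\mathcal E$ is the total excess risk of the unshielded learner.

**Challenges.** Estimating a policy's risk to accuracy $\Delta$ can take $1/\Delta$ episodes even with an exact critic, because the risk may sit in a rare state. The learner may change its policy at every request, so the shield cannot afford to certify policies before running them.

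## 3 Method

TRAIL runs the submitted policy several times under interventions of increasing permissiveness, and returns one uninterrupted run. The run is selected so that the selection cancels the effect of the interruptions. The following is a consequence of Theorem 1.

**Proposition 1 (Informal Guarantee).** *Let the backup be safest, with known advantage and slack. Any learner that is feasible on average can be made feasible in every episode, with the law of its output unchanged, using $O(Ln)$ episodes in expectation.*

### 3.1 Budgeted Intervention

#### 3.1.1 Motivating Example

Suppose $\pi$ reaches a certain state with unknown probability $q$, and there takes an action that fails half the time. Blocking this action and discarding the episode hides the learner's only source of failure. Allowing it is unsafe if $q$ is large.

Instead, block it in the first episode. If no block was needed, return that episode. Otherwise rerun $\pi$ until the state comes up again, and aim to return that run in full. The wait lasts $1/q$ episodes but is needed with probability $q$, so it costs one episode on average. A long wait is also evidence that $q$ is small, which is what the shield needs before it allows the action. TRAIL applies this idea at every scale of risk.

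#### 3.1.2 General Rules

A *meter* assigns a reading $U_t\ge0$, nondecreasing in $t$, to each history $(s_0,a_0,\dots,s_t,a_t)$. The reading is taken after $a_t$ is proposed and before it is executed. The meter is *valid* if $U_t\ge\sum_{i\le t}\overline A(s_i,a_i)$. The *canonical* meter is the running maximum of these sums and zero. We write $U$ for the final reading of an uninterrupted run, and define the *exposure*

$$\rho(\pi)=\mathbb E_\pi\min\{U,1\}.$$

We let a policy *yield*, that is, pass control to $\mu$ for the rest of the episode, which freezes the meter. A trajectory includes the policy's private random draws.

For a budget $b>0$, the policy $\pi^b$ follows $\pi$ until the first reading above $b$. It is then *interrupted*: the proposed action is dropped and $\mu$ finishes the episode.

**Lemma 1.** *For a valid meter,*

$$\overline V^{\pi^b}(d_0)\le\overline V(d_0)+\mathbb E_\pi\min\{U,b\},\qquad \overline V^{\pi}(d_0)\le\overline V(d_0)+2\rho(\pi).$$

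### 3.2 Exact Sampling

Let $J=\lceil\log_2(2/\Delta)\rceil$ and $b_j=2^{j-1}\Delta$, so that $1\le b_J<2$. A *level-$j$ trial* runs $\pi^{b_j}$ if $j<J$, and runs $\pi$ if $j=J$. The *rank* of a trajectory of $\pi$ is the least $j<J$ with $U\le b_j$, or $J$ if there is none. A level-$j$ trial is interrupted exactly when the underlying trajectory has rank above $j$.

Algorithm 1 alternates two kinds of episodes. Sampling episodes search for the trajectory to return. Calibration episodes learn how often larger budgets may be granted.

> **Algorithm 1: TRAIL (one request)**
>
> **Input:** policy $\pi$, backup $\mu$, a meter, slack $\Delta$, confidence $\beta'\le\Delta$.
>
> Set $N=\lceil24\log(J/\beta')\rceil$, stage $j=0$ and rate $p_0=1$. For each round $r=0,\dots,J$, repeat steps 1 and 2 a total of $2^rN$ times (indefinitely if $r=J$), then do step 3.
>
> 1. *Calibration episode* (omitted if $r=J$). With probability $p_r$, run a level-$r$ trial and score $\min\{U,b_r\}/b_r$, which is 1 if the trial is interrupted. Otherwise run $\mu$ and score 0.
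> 2. *Sampling episode.* With probability $p_r\min\{1,2^{r-j}\}$, run a level-$j$ trial. Otherwise run $\mu$. If a trial is interrupted, increase $j$ by one. If a trial is completed and has rank exactly $j$, **return** it.
> 3. Set $p_{r+1}=p_r/2$ if the round's total score exceeds $N/4$. Otherwise set $p_{r+1}=p_r$.

**Proposition 2 (One Request).** *For every policy and every meter:*

1. *Algorithm 1 returns a trajectory with exactly the law of $\pi$ in $\mathcal M$.*
2. *Its expected number of episodes is at most $C(1+\rho(\pi)/\Delta)\sqrt{\log(1/\Delta)\log(1/\beta')}$.*
3. *If the meter is valid, then with probability at least $1-\beta'$ all its episodes are feasible.*

### 3.3 Theoretical Analysis

Omitted proofs are in Appendix A.

**Theorem 1 (Transparency and Safety).** *Assume (1). Answer each request by Algorithm 1, with the canonical meter and $\beta'=\beta/n$. For every learner, this shield is transparent and $\beta$-safe, and*

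$$\mathbb ET\le CL\Big(n+\frac1\Delta\,\mathbb E\sum_{k=1}^n\rho(\pi_k)\Big).$$

*If $\mu$ is safest and $\overline Q=\overline Q^\mu$, then $\mathbb ET\le CL(n+\mathcal E/\Delta)$.*

*Proof.* Apply Proposition 2 conditionally on the past at each request, and take a union bound. In the last case $U=\sum_t\overline A^\mu(s_t,a_t)$. Its mean is $\overline V^\pi(d_0)-\overline V^\mu(d_0)$ by the performance difference lemma (Kakade and Langford, 2002). ∎

The bound does not involve the horizon, the size of the MDP or the policy class.

To obtain Proposition 1, suppose $\Delta$ is at least half of the true slack $\delta-\overline V^\mu(d_0)$. If the learner satisfies $\mathbb E\sum_k(\overline V^{\pi_k}(d_0)-\delta)\le\mathrm{Viol}$ with $\mathrm{Viol}\ge0$, then $\mathcal E\le2n\Delta+\mathrm{Viol}$. Hence

$$\mathbb ET\le CL\,(n+\mathrm{Viol}/\Delta).$$

Violations may cancel in this sum, which is the weak guarantee typical of primal-dual methods (Efroni et al., 2020). If such a method finds a near-optimal constrained policy without a shield, it finds one with the same probability under TRAIL. There is no bias term, and neither the backup nor the critic is needed at deployment.

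#### 3.3.1 Optimality

**Theorem 2 (The Price of Transparency).** *Let $\delta=\Delta$ be sufficiently small and let $e^{-1/\Delta}\le\beta\le\Delta$. There is a family of two-step MDPs, sharing one safest backup $\mu$ and one function $\overline Q^\mu$, with the following property. For every $n$ and every shield that is transparent and $\beta$-safe on the family, some member and some learner with only feasible policies have*

$$\mathbb ET\ge c\,n\sqrt{\log(1/\Delta)\log(1/\beta)}.$$

This matches Theorem 1 up to a constant whenever also $\beta\le1/n$. The other ingredients of Theorem 1 are necessary as well.

**Proposition 3.**

1. *(Excess risk.) Let $\mu$ be safest and $\Delta=\delta-\overline V^\mu(d_0)$. Suppose a transparent shield uses only feasible episodes and answers requests with distinct real episodes. Even if it knows $\mathcal M$, it has $\mathbb ET\ge\max\{n,\mathcal E/\Delta\}$.*
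2. *(Exposure.) For general backups, exposure cannot be replaced by risk. For each $x\in[\Delta,1]$, a transparent $\beta$-safe shield given $(\mu,\overline Q^\mu)$ needs $x/(16\Delta)$ expected episodes on some policy that has exposure $x$ and never fails.*
3. *(The critic.) A transparent $\beta$-safe shield given only a safest backup needs $1/(16\Delta)$ expected episodes on some policy that never fails.*

#### 3.3.2 Learning the Intervention Rule

Wagener et al. (2021) suggest refining the rule from training data but do not analyze that step. We now assume that no critic is given. The shield knows $\mu$, a slack $\Delta\le\delta-\overline V^\mu(d_0)$, and features $\psi(s,a)\in\mathbb R^d$ with $\|\psi\|\le B$. Episodes have at most $H$ steps. Put $\iota=\log(8n(1+nHB)/\beta)$.

**Theorem 3 (Unknown Advantage).** *In each case below, with $\theta$ unknown and $\|\theta\|\le1$, there is a shield that is transparent and $\beta$-safe for every learner and satisfies the stated bound.*

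*(a) If $\mu$ is safest and $\overline A^\mu=\langle\theta,\psi\rangle$, then*

$$\mathbb ET\le CL\Big(n+\frac{\mathcal E}{\Delta}+\frac{d^4\iota^7\delta^3}{\Delta^4}\Big).$$

*(b) If $\mu$ is arbitrary and $\overline Q^\mu=\langle\theta,\psi\rangle$, then, with $\rho$ the canonical exposure for $\overline Q^\mu$,*

$$\mathbb ET\le CL\Big(n+\frac1\Delta\mathbb E\sum_k\rho(\pi_k)+\frac{d^2H^2\iota^2}{\Delta^2}\Big).$$

The leading terms are those of Theorem 1. In (a), $\overline V^\mu$ may be arbitrarily complex and the horizon enters only through $\iota$. When $\Delta\ge\delta/2$, the whole cost of not knowing the advantage is $\widetilde O(d^4/\Delta)$ episodes. By Proposition 3(3), the factor $1/\Delta$ in this cost cannot be removed.

## 4 Related Work

The closest work is SAILR (Wagener et al., 2021). The backup policy, admissible critics and the use of advantages to certify safety come from there. Lemma 1 is a cumulative form of its safety theorem. Running safety budgets appear in Sootla et al. (2022).

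Several later shields preserve the optimal value. Hamel-De le Court et al. (2025a) assume known safety dynamics and augment states and actions with budgets. ProSh (Hamel-De le Court et al., 2025b) needs only a critic, and proves optimality for deterministic environments. Oh et al. (2025) treat zero tolerated risk and keep the filter at deployment. Theorem 1 covers unknown stochastic dynamics, and preserves the law of the whole learning process. It is consistent with the impossibility theorem of Heck et al. (2026), because TRAIL does interrupt safe policies and then corrects for this across episodes. Orseau and Armstrong (2016) show that particular learners can be interrupted without asymptotic bias. Theorem 1 is an exact, episodic counterpart for all learners.

Episode-wise safety has been achieved by purpose-built algorithms for tabular and linear constrained MDPs (Liu et al., 2021; Bura et al., 2022; Kitamura et al., 2025). Those algorithms need no critic and also bound regret. They rely on the structure of the dynamics and do not apply to a given learner.

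Our sampler is related in spirit to Bernoulli factories (Keane and O'Brien, 1994) and randomized multilevel debiasing (Rhee and Glynn, 2015). Theorem 3 borrows handovers at random times (Ross and Bagnell, 2014), moment conditions for advantages (Murphy, 2003; Robins, 2004), and a reweighting modeled on online Lewis weights (Woodruff and Yasuda, 2023). To our knowledge, transparent shielding and its optimal cost have not been studied before.

## 5 Conclusion

The bias of intervention can be exchanged for time. With a safest backup and its advantage function, the exchange costs a logarithmic factor, and we have determined that factor up to a constant.

The guarantee has limits. TRAIL controls the risk of each episode, but it does not reduce the number of failures that a reckless learner asks to see. It spreads them over more episodes. Discarded episodes may earn little reward, so sample complexity carries over but regret does not. The number of episodes is bounded in expectation. Theorem 3(a) is a statistical result, and we make no claim about its computational cost. We have not optimized constants or run experiments.

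## A Missing Proofs

### A.1 Useful Lemmas

**Proof of Lemma 1.** By (1), executing $a_t$ increases $\overline V$ by at most $\overline A(s_t,a_t)$ in conditional expectation. So $\overline V(s_t)-\sum_{i<t}\overline A(s_i,a_i)$ is a supermartingale with bounded increments. Optional stopping applies because episodes have finite expected length. Under $\mu$ the advantages have conditional mean zero, which gives $\overline V^\mu\le\overline V$.

Couple $\pi^b$ with an uninterrupted run of $\pi$. Let $\tau$ be the time at which $\pi^b$ terminates, yields or is interrupted. Then

$$\overline V^{\pi^b}(d_0)=\mathbb E\,\overline V^\mu(s_\tau)\le\overline V(d_0)+\mathbb E\sum_{i<\tau}\overline A(s_i,a_i).$$

The sum is either empty or at most $U_{\tau-1}\le\min\{U,b\}$. This proves the first bound. The policies $\pi$ and $\pi^1$ differ only when $U>1$, which has probability at most $\rho(\pi)$. This proves the second. ∎

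**Lemma 2.** *Let $\mu$ be safest. For an episode of any policy, let $X=\sum_t\overline A^\mu(s_t,a_t)$ and let $Y$ indicate failure. Then $\mathbb E[e^{X/2}-1]\le\mathbb EY$.*

*Proof.* Put $g=1-\overline V^\mu/2\in[1/2,1]$ and $A_t=\overline A^\mu(s_t,a_t)\ge0$. Then

$$\mathbb E[g(s_{t+1})\mid s_t,a_t]=g(s_t)-A_t/2\le g(s_t)e^{-A_t/2}.$$

So $g(s_t)\exp(\sum_{i<t}A_i/2)$ is a nonnegative supermartingale, and $\mathbb E[e^{X/2}(1-Y/2)]\le1$. Equivalently, $\mathbb E[(e^{X/2}-1)(1-Y/2)]\le\mathbb EY/2$. Now use $1-Y/2\ge1/2$. ∎

### A.2 Proof of Proposition 2

Let $\nu_j=\mathbb E_\pi\min\{U,b_j\}$, let $q_j=\mathbb P_\pi(\text{rank}\ge j)$, and let $\kappa=1+\rho(\pi)/\Delta$. Then

$$\nu_j\le\max\{1,2^{j-r}\}\,\nu_r,\qquad \nu_j\le2\rho(\pi),\qquad \sum_{j=0}^J2^jq_j\le8\kappa. \tag{2}$$

The first two bounds hold pointwise before taking expectations. For the third, $q_0=1$ and $q_j=\mathbb P(\min\{U,1\}>2^{j-2}\Delta)$ for $j\ge1$. The sum of $2^j$ over all $j$ with $2^{j-2}\Delta<x$ is at most $8x/\Delta$.

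Calibration never uses the sampling episodes. We may therefore generate all calibration rounds in advance, so that $p_0,\dots,p_J$ are defined even if the algorithm returns early.

**Exactness.** Condition on the calibration. Each sampling trial is driven by a fresh trajectory of $\pi$, independent of the coin that triggers the trial. Stage $j$ ends at its first trial of rank at least $j$. If $q_j>0$, this happens almost surely, since trials have probability at least $4^{-J}$. That trial's trajectory has the law of $\pi$ conditioned on rank at least $j$.

Hence stage $j<J$ leads to stage $j+1$ with probability $q_{j+1}/q_j$, and by induction stage $j$ is reached with probability $q_j$. For any event $F$, the algorithm returns a trajectory in $F$ at stage $j$ with probability $\mathbb P_\pi(F,\ \text{rank}=j)$. Summing over $j$ proves part 1.

**Calibration.** Put $\chi_r=p_r\nu_r/b_0$. Given the earlier rounds, the total score $\Sigma_r$ of round $r$ is a sum of independent $[0,1]$ variables, and $\mathbb E\Sigma_r=N\chi_r$. Chernoff's bound gives

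$$\mathbb P(\Sigma_r\le N/4)\le e^{-N/16}\le\beta'/J\quad\text{if }\chi_r>1/2. \tag{3}$$

Markov's inequality applied to $2^{\Sigma_r}$ gives

$$\mathbb P(\Sigma_r>N/4)\le e^{N/8}2^{-N/4}\le e^{-N/24}\le\beta'/J\quad\text{if }\chi_r\le1/8. \tag{4}$$

**Safety.** We have $\chi_0\le1$. By (2), $\chi_{r+1}\le\chi_r$ if the rate is halved, and $\chi_{r+1}\le2\chi_r$ otherwise. So $\chi$ can first exceed 1 only through the event in (3). With probability at least $1-\beta'$, therefore, $p_r\nu_r\le\Delta/2$ for all $r\le J$.

By Lemma 1, a level-$j$ trial fails with probability at most $\overline V(d_0)+2\nu_j$. By (2), every episode of round $r$, of either kind, then fails with probability at most $\overline V(d_0)+2p_r\nu_r\le\delta$. This proves part 3.

**Cost.** We first bound the final rate $p=p_J$. If $1/p_r\ge32\kappa$, then $\chi_r\le4p_r\rho(\pi)/\Delta\le1/8$, so (4) bounds the probability of halving. If $1/p_r<32\kappa$, halving does not change $\max\{1/p_r,64\kappa\}$. The expectation of this maximum thus grows by a factor of at most $1+\beta'/J$ per round. Hence $\mathbb E[1/p]\le64e\kappa$.

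Condition on the calibration again. If the $i$-th sampling episode of stage $j$ falls in a round $r<J$, then $i\le2^{r+1}N$. In any round, therefore, this episode ends the stage with conditional probability at least

$$p\,q_j\min\Big\{1,\frac{i}{2^{j+1}N}\Big\}.$$

For $q_j>0$, define

$$i_j=\Big\lceil\max\Big\{\frac1{pq_j},\sqrt{\frac{2^{j+1}N}{pq_j}}\Big\}\Big\rceil.$$

For $i\ge i_j$ the probability above is at least $1/i_j$. So stage $j$, once reached, lasts at most $2i_j$ sampling episodes in expectation. Calibration at most doubles the count. By Cauchy–Schwarz and (2), the expected total is at most

$$4\sum_jq_ji_j\le\frac{8(J+1)}p+4\sqrt{\frac{2N}{p}}\sum_j\sqrt{2^jq_j}\le\frac{8(J+1)}p+16\sqrt{\frac{N(J+1)\kappa}{p}}.$$

Averaging over the calibration with Jensen's inequality gives $C\kappa(J+\sqrt{JN})$. Since $\beta'\le\Delta\le1/2$, we have $J\le C\log(1/\Delta)$ and $J\le N\le C\log(1/\beta')$. This proves part 2. ∎

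### A.3 Proofs for Section 3.3.1

**Proof of Theorem 2.** Put $\ell=\log(1/\beta)$ and $K=\lfloor\frac18\log_2(1/\Delta)\rfloor$. For $1\le j\le K$, define

$$q_j=\frac{2^{-j}}{4K\sqrt{K\ell}},\qquad x_j=\frac{\Delta}{Kq_j},\qquad t_j=\frac{\sqrt{\ell/K}}{q_j}.$$

Set $q_0=1-\sum_{j\ge1}q_j$ and $x_0=0$. We have $K\le\ell\le1/\Delta$ and $2^K\le\Delta^{-1/8}\le e^{\ell/8}$. For small $\Delta$, these give

$$x_j\le4\sqrt K\Delta^{3/8}\le1,\qquad \frac{4t_je^{-\ell/2}}{q_j}\le64\ell^4e^{-\ell/4}\le1. \tag{5}$$

*The family.* The first action is a number $z\in[0,1]$. It leads to a state $(z,j)$, with $j$ drawn from a distribution $q^z$. There, *stop* ends the episode safely. The action *go* pays a reward $y_j^z\in[0,1]$ and ends the episode, with failure probability $x_j$. The backup always stops. Members differ only in the $q^z$ and $y^z$, so they share $\overline Q^\mu$.

The hard member has $q^z=q$ for all $z$. Policy $\pi_k$ chooses some $z_k$ and then goes. Its failure probability is $\sum_jq_jx_j=\Delta$, so it is feasible.

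*Choosing $z_k$ and its rewards.* Start with all rewards zero and proceed by induction on $k$. The first $k-1$ requests take finitely many episodes almost surely. So only countably many $z$ are tried in them with positive probability. Choose a new $z_k$ outside this set. The law of those requests is then unaffected by $q^{z_k}$ and $y^{z_k}$.

Draw the rewards $y_j^{z_k}$ independently and uniformly. Until the shield plays *go* at $(z_k,j)$, its behavior does not depend on $y_j^{z_k}$. So it reports this reward without having played that action with probability zero. By Fubini's theorem, we can fix rewards for which this holds for all $j$. Transparency now forces the shield to play *go* at $(z_k,j)$ during request $k$ with probability at least $q_j$.

*What safety permits.* Let $\tau$ be the number of episodes in request $k$. Fix $j\ge1$. Let $a_m$ be the probability that the policy of its $m$-th episode chooses $z_k$ and then goes, if $j$ is drawn. Consider the member in which $q^{z_k}$ is replaced by $(1-u)q+u\mathbf 1_j$, where $u=\ell/(\ell+2m)$. Feasibility there requires $ua_mx_j\le\Delta$, that is,

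$$a_m\le Kq_j(1+2m/\ell). \tag{6}$$

The event that $\tau\ge m$ and (6) fails has probability at most $\beta$ in that member. It is determined before episode $m$. The likelihood ratio of the hard member to that member is at most $(1-u)^{-m}\le e^{\ell/2}$ at that point. So the event has probability at most $e^{-\ell/2}$ in the hard member. By (5), the union of these events over $m\le t_j$ has probability at most $q_j/4$.

*Summing over scales.* Bounding the probability of playing *go* at $(z_k,j)$ gives

$$\begin{aligned}q_j&\le\mathbb P(\tau>t_j)+\frac{q_j}4+\sum_{m\le t_j}\mathbb P(\tau\ge m)\,Kq_j^2\Big(1+\frac{2m}\ell\Big)\\&\le\frac{q_j}4+Kq_j^2\,\mathbb E\tau+3\,\mathbb E\min\{1,\tau/t_j\}^2.\end{aligned}$$

The second line uses $\sum_{m\le t}2m\,\mathbb P(\tau\ge m)\le2\,\mathbb E\min\{\tau,t\}^2$ and $Kq_j^2/\ell=t_j^{-2}$.

Suppose $\mathbb E\tau\le\sqrt{K\ell}$. Then $Kq_j\mathbb E\tau\le1/4$, so $q_j\le6\,\mathbb E\min\{1,\tau/t_j\}^2$. The $t_j$ double with $j$, so $\sum_jt_j\min\{1,\tau/t_j\}^2\le4\tau$. Therefore

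$$\sqrt{K\ell}=\sum_{j=1}^Kq_jt_j\le24\,\mathbb E\tau.$$

In all cases $\mathbb E\tau\ge\sqrt{K\ell}/24$. Summing over the $n$ requests completes the proof. ∎

**Proof of Proposition 3.** For part 1, the sum of $\overline A^\mu$ along a real episode is nonnegative and has conditional mean at most $\Delta$. Its total over all real episodes thus has mean at most $\Delta\,\mathbb ET$. Its total over the returned episodes has mean $\mathcal E$. Also $T\ge n$.

For part 2, take $\delta=\Delta$. The backup stops safely at the initial state. The action *go* leads to a state $v$ in one MDP and to $v'$ in another. At both states the backup's action ends the episode and fails with probability $x$. A second action also ends it, failing with probability 0 at $v$ and $x$ at $v'$. The two MDPs share $\overline Q^\mu$. Let $\pi$ go and then take the second action.

The MDPs are indistinguishable until *go* is played, and the two trajectory laws of $\pi$ are disjoint. So a transparent shield must play *go* almost surely. In the second MDP, a feasible episode plays it with probability at most $\Delta/x$. The time of the first *go* has the same law in both MDPs, so $\mathbb P(T\le t)\le\beta+t\Delta/x$ in the first. Taking $t=x/(4\Delta)$ gives $\mathbb ET\ge x/(16\Delta)$.

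For part 3, let *go* end the episode safely in one MDP and fail surely in the other. The same argument applies with $x=1$. ∎

### A.4 Proof of Theorem 3

For request $k$, the shield builds a meter $U^k$ from past data and calls Algorithm 1 twice, with $\beta'=\beta/(4n)$. The first call samples $\xi_k$ from $\pi_k$ for the learner. The second samples a *probe*, a policy that follows $\pi_k$ and may yield at a random time. The probe's exposure is at most that of $\pi_k$.

Parts 1 and 2 of Proposition 2 hold for any meter. So the shield is transparent, both samples are exact, and

$$\mathbb ET\le CL\Big(n+\frac1\Delta\,\mathbb E\sum_k\min\{1,U^k(\xi_k)\}\Big). \tag{7}$$

If all meters are valid for $\overline Q^\mu$ with probability at least $1-\beta/2$, then the shield is $\beta$-safe by part 3. It remains to construct such meters and bound the sum in (7).

#### A.4.1 Part (a)

**Weights.** Let $\Lambda_1=I$. Along a trajectory in request $k$, write $\psi_t=\psi(s_t,a_t)$ and

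$$\Psi_t=\sum_{i\le t}\psi_i,\qquad w_t=\|\psi_t\|_{\Lambda_k^{-1}},\qquad u_t=\frac1n+\sum_{i\le t}w_i,\qquad h_t=\frac{\Psi_t}{u_t},$$

with $u_{-1}=1/n$ and $h_{-1}=0$. We have $h_t-h_{t-1}=(\psi_t-w_th_{t-1})/u_t$. It follows that

$$\|h_t\|_{\Lambda_k^{-1}}\le1,\qquad\|h_t-h_{t-1}\|_{\Lambda_k^{-1}}\le\frac{2w_t}{u_t},\qquad\sum_t\frac{w_t}{u_t}\le\log(1+nHB)\le\iota. \tag{8}$$

Let $\Psi^k,u^k,h^k$ be the final values along $\xi_k$. Let $Y_k$ be its failure indicator, and put $X_k=\langle\theta,\Psi^k\rangle$ and $f_k=\overline V^{\pi_k}(d_0)$. Summing along $\xi_k$ and omitting terms with $w_t=0$, define

$$\Lambda_{k+1}=\Lambda_k+\sum_t\frac{\psi_t\psi_t^\top}{w_t},\qquad M_k=\sum_th_t\psi_t^\top.$$

For every $v$, the inequality $|\langle v,\psi_t\rangle|\le w_t\|v\|_{\Lambda_k}$ gives

$$\|v\|_{\Lambda_{k+1}}\le\|v\|_{\Lambda_k}+\tfrac12\sum_t|\langle v,\psi_t\rangle|. \tag{9}$$

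In particular, the eigenvalues of $\Lambda_{n+1}$ are at most $(1+nHB)^2$, so $\log\det\Lambda_{n+1}\le2d\iota$.

**The probe.** The probe draws $\omega$ uniformly from $[0,\iota]$ and follows $\pi_k$. At the first $t$ with $\sum_{i\le t}w_i/u_i>\omega$, it yields instead of executing $a_t$. Along a given trajectory of $\pi_k$, it thus yields at $t$ with probability $w_t/(\iota u_t)$. Let $Y_k'$ be its failure indicator. Define

$$e_k=\frac{\iota u_t}{w_t}(h_t-h_{t-1})\,Y_k'$$

if it yields at $t$, and $e_k=0$ if it never yields.

Write $\mathbb E_k$ for expectation given the past and $\pi_k$. Then $\mathbb E_ke_k=\mathbb E_k\sum_t(h_t-h_{t-1})\overline V^\mu(s_t)$, with the sum along $\xi_k$. Since $h_t$ is known before $s_{t+1}$ is drawn, summation by parts gives

$$\mathbb E_k[M_k\theta]=\mathbb E_k\sum_th_t\big(\overline V^\mu(s_{t+1})-\overline V^\mu(s_t)\big)=\mathbb E_k[h^kY_k-e_k].$$

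Put $y_k=h^kY_k-e_k$ and $\zeta_k=y_k-M_k\theta$. Then $\mathbb E_k\zeta_k=0$. By (8),

$$\|\zeta_k\|_{\Lambda_k^{-1}}\le2\iota W_k,\qquad W_k=Y_k+Y_k'+X_k.$$

Yielding to a safest backup cannot increase risk, so $\mathbb E_kY_k'\le f_k$. By convexity, $e^{W_k/6}\le(e^{Y_k/2}+e^{Y_k'/2}+e^{X_k/2})/3$. With Lemma 2, this gives

$$\mathbb E_k[e^{W_k/6}-1]\le f_k. \tag{10}$$

**Concentration.** Let $R_k=\iota+\sum_{i\le k}Y_i$, which the shield observes. The processes $\exp\sum_{i\le k}(f_i/2-Y_i)$ and $\exp\sum_{i\le k}(X_i/2-f_i)$ are supermartingales, the second by Lemma 2. By Ville's maximal inequality, except with probability $2e^{-\iota}$, for all $k$,

$$\sum_{i\le k}f_i\le2R_k,\qquad\sum_{i\le k}X_i\le6R_k. \tag{11}$$

Since $\langle\theta,\psi\rangle\ge0$, (9) then gives $\|\theta\|_{\Lambda_{k+1}}\le4R_k$.

Next let $Z_k=\sum_{i\le k}\zeta_i$. Fix $R\in\{\iota,\iota+1,\dots,\iota+n\}$, and put $\lambda=1/(24\sqrt{\iota R})\le1/(24\iota)$. Define

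$$\Gamma_k(z)=\big(1+\lambda^2\|z\|^2_{\Lambda_k^{-1}}\big)^{1/2},\qquad D=\Gamma_k(Z_k)-\Gamma_k(Z_{k-1}).$$

With norms taken in $\Lambda_k^{-1}$, we have $|D|\le\lambda\|\zeta_k\|\le W_k/12$. Jensen's inequality and $\mathbb E_k\zeta_k=0$ give $\mathbb E_kD\le\lambda^2\mathbb E_k\|\zeta_k\|^2/2$. Now use $e^D\le1+D+D^2e^{|D|}/2$, the bound $W^2e^{W/12}\le288(e^{W/6}-1)$, and (10):

$$\mathbb E_ke^D\le1+4\lambda^2\iota^2\,\mathbb E_k[W_k^2e^{W_k/12}]\le1+2\iota f_k/R.$$

Because $\Gamma_{k+1}\le\Gamma_k$, the process $\exp\big(\Gamma_{k+1}(Z_k)-1-\frac{2\iota}R\sum_{i\le k}f_i\big)$ is a supermartingale started at 1. Apply Ville's inequality for each of the $n+1$ values of $R$. Taking $R=R_k$ and using (11) gives $\Gamma_{k+1}(Z_k)\le6\iota$.

Altogether, except with probability $(n+3)e^{-\iota}\le\beta/2$, the vector $\vartheta=\theta$ satisfies, for all $k$,

$$\|\vartheta\|_{\Lambda_{k+1}}\le4R_k,\qquad\Big\|\sum_{i\le k}(y_i-M_i\vartheta)\Big\|_{\Lambda_{k+1}^{-1}}\le144\,\iota^{3/2}R_k^{1/2}. \tag{12}$$

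Call this the good event.

**The meter.** Let $\Theta_1$ be the set of $\vartheta$ with $\|\vartheta\|\le1$ and $\langle\vartheta,\psi(s,a)\rangle\ge0$ for all $(s,a)$. Let $\Theta_{k+1}$ be the subset of $\Theta_1$ satisfying (12). Define

$$U_t^k=\sup_{\vartheta\in\Theta_k}\langle\vartheta,\Psi_t\rangle,$$

or zero if $\Theta_k$ is empty. This is nondecreasing in $t$, and it is valid on the good event.

**Total exposure.** Work on the good event and put $R=R_n$. Fix $\vartheta\in\Theta_k$ and let $v=\vartheta-\theta$. By (12) and Cauchy–Schwarz, $\sum_{i<k}v^\top M_iv\le2304(\iota R)^{3/2}$. With $z_t=\langle v,\Psi_t\rangle$ along $\xi_i$ and $z_{-1}=0$,

$$v^\top M_iv=\sum_t\frac{z_t(z_t-z_{t-1})}{u_t}\ge\frac12\sum_t\Big(\frac{z_t^2}{u_t}-\frac{z_{t-1}^2}{u_{t-1}}\Big)=\frac{\langle v,\Psi^i\rangle^2}{2u^i}.$$

Let $G_k=I+\sum_{i<k}\Psi^i(\Psi^i)^\top/u^i$. Since $\|v\|\le2$, we obtain $\|v\|_{G_k}\le\alpha:=68(\iota R)^{3/4}$.

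Put $g_k=\|\Psi^k\|_{G_k^{-1}}^2/u^k$. Then $U^k(\xi_k)\le X_k+\alpha\sqrt{u^kg_k}$. Since $\alpha\ge1$,

$$\min\{1,U^k(\xi_k)\}\le X_k+\alpha\min\{1,u^k\}+\alpha\min\{1,g_k\}.$$

We sum the last two terms using determinants. We have $\det\Lambda_{k+1}\ge(1+u^k-1/n)\det\Lambda_k$, because $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$. Also $\det G_{k+1}=(1+g_k)\det G_k$, and $G_{n+1}\preceq\Lambda_{n+1}$ by Cauchy–Schwarz. With $\min\{1,x\}\le\log_2(1+x)$, this gives

$$\sum_k\min\{1,U^k(\xi_k)\}\le\sum_kX_k+7d\iota\alpha.$$

By Young's inequality,

$$d\iota^{7/4}R^{3/4}\le(\Delta/\delta)R+d^4\iota^7(\delta/\Delta)^3.$$

Moreover $\mathbb E\sum_kX_k=\mathcal E$ and $\mathbb ER\le\iota+n\delta+\mathcal E$. The complement of the good event adds at most $n\beta\le n\Delta$ to the expected sum. Substituting into (7) and using $\Delta\le\delta$ proves (a). ∎

#### A.4.2 Part (b)

The probe draws $t$ uniformly from $\{0,\dots,H-1\}$ and follows $\pi_k$. By a fair coin, it yields either just before or just after action $t$. Let $z_k$ be the state-action pair executed at time $t$. The probe's failure indicator has conditional mean $\overline Q^\mu(z_k)$. If the episode ends before time $t$, record a zero feature and a zero label.

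Let $\hat\theta_k$ be the ridge estimate from earlier probes, with Gram matrix $G_k=I+\sum_{i<k}\psi(z_i)\psi(z_i)^\top$. The noise is conditionally $\frac12$-sub-Gaussian. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\beta/2$, for all $k\le n$,

$$\|\hat\theta_k-\theta\|_{G_k}\le1+\tfrac12\sqrt{d\log\big(2(1+nB^2)/\beta\big)}\le2\sqrt{d\iota}.$$

Let $Q_k^\pm$ be $\langle\hat\theta_k,\psi\rangle\pm2\sqrt{d\iota}\,\|\psi\|_{G_k^{-1}}$, clipped to $[0,1]$, and let $w_k=Q_k^+-Q_k^-$. The determinant argument above and Cauchy–Schwarz give $\sum_kw_k(z_k)\le7d\iota\sqrt n$.

Let $U^k$ be the running maximum of zero and the partial sums of $Q_k^+(s_t,a_t)-Q_k^-(s_t,\mu)$. On the confidence event this meter is valid, and it exceeds the canonical meter by at most

$$\sum_t\big(w_k(s_t,a_t)+w_k(s_t,\mu)\big).$$

The conditional mean of this sum is $2H\,\mathbb E_kw_k(z_k)$. The expected sum in (7) is therefore at most

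$$\mathbb E\sum_k\rho(\pi_k)+14Hd\iota\sqrt n+n\beta.$$

Finally, $Hd\iota\sqrt n/\Delta\le n+H^2d^2\iota^2/\Delta^2$, which proves (b). ∎
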